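# Drift along the Pareto set in the flexible adaptive multiobjective gradient method

Claude

*Autonomous unpublished manuscript*

## Abstract

The flexible Adaptive Line-Search-Free Multiobjective Gradient (AMG) method resets its stepsize each time the criticality measure falls by a fixed factor. It is known to reach approximate Pareto critical points for all values of its parameters. We ask which Pareto points it reaches. We study runs that do not stop at an exact solution, on smooth $\mu$-strongly convex problems whose gradients are affinely independent on the Pareto set. If the reset stepsizes are bounded below by a constant larger than $2/\mu$, the iterates never converge. If, in addition, one objective is uniformly less curved than the others, then from every starting point the iterates end within $\mathcal O(\eta)$ of the minimizer of that objective, where $\eta$ is the scale parameter of the method. For Lipschitz Hessians, small $\eta$ and reset stepsizes in a fixed range above $2/\mu$, we compute the displacement that each reset causes in the interior of the Pareto set. With as many variables as objectives, it is an inexact Euler step of an explicit differential equation, and every smooth vector field on a simplex arises in this way up to a positive factor. Consequently, for every choice of the parameters, there is a three-objective problem with condition number arbitrarily close to one on which, from an open set of starting points, the returned points circle forever as the tolerance decreases.

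**Keywords:** Adaptive gradient method; multiobjective problem; Pareto set; convergence of iterates; implicit bias.

## 1 Introduction

We study the unconstrained multiobjective problem

$$\min_{x\in\mathbb R^n}F(x):=(F_1(x),\dots,F_m(x)) \tag{1}$$

under the following standing assumption, in which $\mathcal J:=\{1,\dots,m\}$.

**A1.** For each $j\in\mathcal J$, the function $F_j$ is $\mu$-strongly convex and its gradient is $L$-Lipschitz continuous.

We write $\kappa:=L/\mu$.

The solutions of (1) are not interchangeable, since each one represents a different trade-off. It therefore matters which solution an algorithm finds. For the steepest descent method with line search, the iterates converge to a Pareto point that is at least as good as the starting point in every objective [7, 9]. This property supports the common practice of approximating the Pareto front by runs from many starting points.

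Methods that avoid function evaluations give up monotonicity. Gonçalves, Grapiglia and Melo [8] and, independently, De Santis, Eichfelder and Porcelli [5] combined the steepest descent direction $d^k$ with the AdaGrad-Norm stepsize $\eta/b_{k+1}$ [14]. Following an idea from [10], the AMG method of [8] also has a flexible variant, which resets $b_{k+1}$ to a value in $[b_{\min},b_{\max}]$ whenever $\|d^k\|$ has decreased by a factor $\alpha$. This variant performed best in the experiments of [8]. The guarantees given there are a complexity bound and the relation $\liminf_k\|d^k\|=0$. For scalar AdaGrad without resets, the iterates converge on smooth convex problems [2, 13], although they may fail to do so on nonconvex ones [2]. To our knowledge, the location of the points returned by the flexible variant has not been studied.

We show that the resets can transport the iterates along the Pareto set. All of our results assume A1 and a rank condition (A2 below), and concern runs that do not stop at an exact solution.

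(i) If $b_{\max}<\eta\mu/2$, the iterates do not converge, however the reset values are chosen (Theorem 5).

(ii) Suppose that $F_j-F_1$ is strongly convex for every $j\ge2$. Then the iterates either converge or eventually stay within $C_*\eta$ of the minimizer of $F_1$. The constant $C_*$ is explicit and depends only on the problem (Theorem 6). When $b_{\max}<\eta\mu/2$, the second alternative holds, so the method forgets its starting point.

(iii) Suppose that the Hessians are Lipschitz, that $\eta$ is small, and that $b_{\min}/\eta$ and $b_{\max}/\eta$ lie in a fixed compact subinterval of $(0,\mu/2)$. Away from the boundary of the Pareto set, the displacement between consecutive resets obeys an explicit law (Theorem 7). For $n=m$, the method tracks a differential equation on the Pareto set (Corollary 8).

(iv) Any smooth vector field on a simplex gives such an equation, up to a positive factor. For $m\ge3$ and any parameter values, there are almost perfectly conditioned problems on which, from an open set of starting points, the returned points forever follow a scaled copy of a prescribed closed curve (Theorem 11). In these examples we also prove that the method never stops.

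The mechanism is simple. It is well known that $d^k$ decreases all active objectives at the same first-order rate [6]. Hence differences of objective values change only through second-order terms. Each reset starts a burst of oscillations, during which these terms accumulate.

The closest earlier work concerns scalar gradient methods at the edge of stability. Arora, Li and Panigrahi [1] showed that a slightly perturbed normalized gradient method follows, on the time scale $\eta^{-2}$, a flow on a manifold of minimizers that reduces the largest eigenvalue of the Hessian; see also [3, 4]. The idea of describing a slow motion through the second moments of a fast oscillation comes from that literature. The motion found here is different in two respects. It is driven by differences of Hessians, so it occurs already for quadratics. It also need not decrease any potential.

Section 2 collects basic estimates. Section 3 recalls the method and analyzes the iterations between two resets. Section 4 proves (i)–(iii), and Section 5 gives examples, including (iv). Section 6 concludes.

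## 2 Preliminaries

This section describes the Pareto set and the effect of one step along the steepest descent direction.

Let $\Lambda$ be the unit simplex of $\mathbb R^m$, with vertices $e_1,\dots,e_m$. For $\lambda\in\Lambda$, let $F_\lambda:=\sum_j\lambda_jF_j$, and denote its minimizer by $z(\lambda)$ and its minimum by $\varphi(\lambda)$. Under A1, the Pareto optimal points and the Pareto critical points both form the set $\mathcal P:=z(\Lambda)$. Moreover, for all $x$ and $\lambda$,

$$\mu\|x-z(\lambda)\|\le\|\nabla F_\lambda(x)\|\le L\|x-z(\lambda)\|, \tag{2}$$

$$\frac\mu2\|x-z(\lambda)\|^2\le F_\lambda(x)-\varphi(\lambda)\le\min\Big\{\frac L2\|x-z(\lambda)\|^2,\ \frac{\|\nabla F_\lambda(x)\|^2}{2\mu}\Big\}. \tag{3}$$

We use the following regularity assumption.

**A2.** For every $p\in\mathcal P$, the vectors $\nabla F_1(p),\dots,\nabla F_m(p)$ are affinely independent.

Equivalently, the Jacobian of $F$ has rank $m-1$ on $\mathcal P$. This is the condition of Hamada et al. [11], who showed that it holds after a generic linear perturbation when $n$ is large enough relative to $m$. It is vacuous for $m=1$. For $m=2$, it holds whenever the two minimizers differ.

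The first lemma shows that $z$ is bi-Lipschitz. In particular, each $p\in\mathcal P$ has a unique weight $\lambda(p)$.

**Lemma 1** Suppose that A1–A2 hold. Then $\mathcal P$ is compact, and there is $\gamma>0$ such that

$$\Big\|\sum_jc_j\nabla F_j(p)\Big\|\ge\gamma\|c\|_1\quad\text{whenever } p\in\mathcal P \text{ and } \sum_jc_j=0. \tag{4}$$

With $G:=\max\{\|\nabla F_j(p)\|:p\in\mathcal P,\ j\in\mathcal J\}$, we have

$$\frac\gamma L\|\lambda-\nu\|_1\le\|z(\lambda)-z(\nu)\|\le\frac G\mu\|\lambda-\nu\|_1,\qquad\forall\lambda,\nu\in\Lambda. \tag{5}$$

*Proof* Taking $x=0$ in (2) shows that $\mathcal P$ is bounded, so the gradients are bounded on it. Since

$$\nabla F_\nu(z(\lambda))=\sum_j(\nu_j-\lambda_j)\nabla F_j(z(\lambda)),$$

the first inequality in (2) gives the upper bound in (5). Thus $z$ is continuous and $\mathcal P$ is compact. Now (4) follows from A2 and compactness. The lower bound in (5) follows from (4), the displayed identity and the second inequality in (2). □

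The steepest descent direction at a point $x^k$ is $d^k=-\nabla F_{\lambda^k}(x^k)$, where $\lambda^k$ minimizes $\|\nabla F_\lambda(x^k)\|$ over $\Lambda$ [7]. The optimality conditions of this subproblem state that $\langle\nabla F_j(x^k),d^k\rangle\le-\|d^k\|^2$, with equality if $\lambda_j^k>0$.

For a step $x^{k+1}=x^k+\Delta^k$, where $\Delta^k=s_kd^k$ and $s_k>0$, define

$$D_j^k:=F_j(x^{k+1})-F_j(x^k)-\langle\nabla F_j(x^k),\Delta^k\rangle,\qquad r_j^k:=-\langle\nabla F_j(x^k),\Delta^k\rangle-s_k\|d^k\|^2 .$$

Then

$$F_j(x^{k+1})-F_j(x^k)=-s_k\|d^k\|^2+D_j^k-r_j^k, \tag{6}$$

where

$$\frac\mu2\|\Delta^k\|^2\le D_j^k\le\frac L2\|\Delta^k\|^2,\qquad r_j^k\ge0,\qquad\lambda_j^kr_j^k=0. \tag{7}$$

Note that the first term on the right of (6) does not depend on $j$.

The next lemma bounds the new direction from both sides.

**Lemma 2** Under A1, the following statements hold:

(a) $\|d^{k+1}\|\le\|\nabla F_{\lambda^k}(x^{k+1})\|\le\max\{1-s_k\mu,\ s_kL-1\}\,\|d^k\|$;

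(b) if all entries of $\lambda^k$ are positive, then $\|d^{k+1}\|\ge(s_k\mu-1)\|d^k\|$.

*Proof* (a) The first inequality follows from the definition of $\lambda^{k+1}$. The gradient of $F_{\lambda^k}-\frac{L+\mu}4\|\cdot\|^2$ is $\frac{L-\mu}2$-Lipschitz. Hence

$$\|\nabla F_{\lambda^k}(x^{k+1})\|\le\Big(\Big|1-s_k\frac{L+\mu}2\Big|+s_k\frac{L-\mu}2\Big)\|d^k\|,$$

which is the second inequality.

(b) Here $\langle\nabla F_\nu(x^k),d^k\rangle=-\|d^k\|^2$ for every $\nu\in\Lambda$. Strong convexity then gives $\langle\nabla F_\nu(x^{k+1}),d^k\rangle\ge(s_k\mu-1)\|d^k\|^2$. Take $\nu=\lambda^{k+1}$ and apply the Cauchy–Schwarz inequality. □

## 3 The flexible AMG method and its cycles

We now recall the method of [8]. Its initial threshold is set to $\omega_0=\|d^0\|$, as in the experiments of that paper.

**Algorithm 1: flexible AMG method.**

(0) Choose $x^0\in\mathbb R^n$, $\eta>0$, $\alpha\in(0,1)$ and $b_{\max}\ge b_0\ge b_{\min}>0$. Set $\omega_0=\|d^0\|$ and $k\leftarrow0$.

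(1) Compute $d^k$. If $d^k=0$, stop.

(2) If $k\ge1$ and $\|d^k\|\le\alpha\omega_k$, perform a *reset*: choose $\hat b_k\in[b_{\min},\min\{b_k,b_{\max}\}]$ and set $(b_{k+1},\omega_{k+1})=(\hat b_k,\|d^k\|)$. Otherwise, set $(b_{k+1},\omega_{k+1})=\big(\sqrt{b_k^2+\|d^k\|^2},\,\omega_k\big)$.

(3) Set $s_k=\eta/b_{k+1}$ and $x^{k+1}=x^k+s_kd^k$. Increase $k$ by one and go to (1).

**Remark 1** (a) Let $k_0:=0$, and let $k_1<k_2<\cdots$ be the indices of the resets. Thus $k_{i+1}$ is the first $k>k_i$ with $\|d^k\|\le\alpha\|d^{k_i}\|$. We call $\{k_i,\dots,k_{i+1}-1\}$ the $i$-th *cycle*, and define

$$p_i:=z(\lambda^{k_i}),\qquad\tau_i:=\sum_{k=k_i}^{k_{i+1}-1}\|\Delta^k\|^2 .$$

(b) Every iterate preceding $x^{k_i}$ has a larger value of $\|d^k\|$. Hence $x^{k_i}$ is the point returned under the stopping test $\|d^k\|\le\varepsilon$ with $\varepsilon=\|d^{k_i}\|$. By (2),

$$\|x^{k_i}-p_i\|\le\|d^{k_i}\|/\mu\le\alpha^i\|d^0\|/\mu .$$

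(c) Our results allow any rule for choosing $\hat b_k$. The rule proposed in [8, Remark 1(e)] uses $b_{\max}=\|d^0\|$. For that rule, the condition $b_{\max}<\eta\mu/2$ holds for starting points close to $\mathcal P$.

We call the $i$-th cycle *settled* if $\|d^{k_i}\|\le\min\{b_{\min},\eta L\}$. All cycles after a settled one are settled. The next lemma shows that the iterates eventually stay within $\kappa\eta$ of $\mathcal P$.

**Lemma 3** Suppose that A1 holds, and let $\{x^k\}$ be an infinite sequence generated by Algorithm 1. Then every cycle is finite, and so all but finitely many cycles are settled. For every $k$ in a settled cycle,

$$\|\Delta^k\|\le\eta,\qquad\|d^k\|\le\eta L,\qquad\|x^k-z(\lambda^k)\|\le\kappa\eta,\qquad\|x^{k+1}-z(\lambda^k)\|\le\kappa\eta. \tag{8}$$

*Proof* By Lemma 2(a),

$$\|d^{k+1}\|\le\|d^k\|-\mu\|\Delta^k\|\quad\text{whenever } b_{k+1}\ge\eta L. \tag{9}$$

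In an infinite cycle, $\|d^k\|$ would be bounded away from zero, so $b_k\to\infty$. By (9), $\{d^k\}$ would be bounded and $\sum_k\|\Delta^k\|$ would be finite. But boundedness gives $b_k=\mathcal O(\sqrt k)$, so $\|\Delta^k\|$ would be at least a positive multiple of $1/\sqrt k$. This is a contradiction.

In a settled cycle we have $\|d^k\|\le b_{k+1}$ for all $k$, and hence $\|\Delta^k\|\le\eta$. Lemma 2(a) then gives

$$\|d^{k+1}\|\le\|\nabla F_{\lambda^k}(x^{k+1})\|\le\max\{\|d^k\|,\eta L\}.$$

The remaining bounds follow by induction and from (2). □

The following result describes a cycle that starts away from the boundary of $\mathcal P$. However small $\|d^{k_i}\|$ is, the squared lengths of the steps add up to a quantity of order $\eta^2$.

**Lemma 4** Suppose that A1–A2 hold and $b_{\max}<\eta\mu/2$, and let $\{x^k\}$ be an infinite sequence generated by Algorithm 1. Define

$$\Theta:=1+\kappa+2\log\frac{\eta L}{b_{\min}},\qquad\theta:=1-\Big(\frac{2b_{\max}}{\eta\mu}\Big)^2>0 .$$

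Assume that the $i$-th cycle is settled and that $\min_j\lambda_j^{k_i}\ge3L\Theta\eta/\gamma$. Then:

(a) for $k_i\le k\le k_{i+1}$, we have $\|x^k-x^{k_i}\|\le3\Theta\eta$, and all entries of $\lambda^k$ are positive;

(b) $\theta\eta^2\le\tau_i\le\Theta\eta^2$.

*Proof* We begin with the upper bound in (b). The first step of the cycle contributes at most $\eta^2$. Each later step satisfies

$$\|\Delta^k\|^2=\eta^2\big(1-b_k^2/b_{k+1}^2\big)\le2\eta^2\log(b_{k+1}/b_k),$$

so those with $b_{k+1}\le\eta L$ contribute at most $2\eta^2\log(\eta L/b_{\min})$. The remaining steps form a final segment of the cycle. By (8) and (9), their lengths add up to at most $\kappa\eta$, so they contribute at most $\kappa\eta^2$.

We prove (a) by induction on $k$. Suppose that $\lambda^l$ is positive for $k_i\le l<k$, so that $r_j^l=0$ for these $l$ and all $j$. Write $x=x^{k_i}$, $y=x^k$, $\lambda=\lambda^{k_i}$ and $\nu=\lambda^k$. By (6) and (7), any two of the numbers $F_j(y)-F_j(x)$ differ by at most $L\Theta\eta^2/2$. Adding the strong convexity inequalities for $F_\lambda$ at $x$ and for $F_\nu$ at $y$, and using (8), we get

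$$\mu\|y-x\|^2\le\sum_j(\lambda_j-\nu_j)\big(F_j(y)-F_j(x)\big)+2\eta L\|y-x\|\le\frac{L\Theta\eta^2}2+2\eta L\|y-x\|.$$

Therefore $\|y-x\|\le2\kappa\eta+\eta\sqrt{\kappa\Theta/2}\le3\Theta\eta$. By (8), $\|z(\nu)-z(\lambda)\|\le5\Theta\eta$. By (5),

$$|\nu_j-\lambda_j|\le\tfrac12\|\nu-\lambda\|_1<3L\Theta\eta/\gamma,$$

so $\nu$ is positive. This proves (a).

Finally, let $b:=b_{k_{i+1}}$, the largest value of $b_{k+1}$ in the cycle. If $b\le\eta\mu/2$, then (a) and Lemma 2(b) would give $\|d^{k_{i+1}}\|\ge\|d^{k_i}\|$, contrary to the definition of $k_{i+1}$. Hence $b>\eta\mu/2$. Since $b^2\le b_{\max}^2+\sum_{k=k_i}^{k_{i+1}-1}\|d^k\|^2$, we obtain

$$\tau_i\ge\eta^2(b^2-b_{\max}^2)/b^2\ge\theta\eta^2 .\qquad\square$$

## 4 Asymptotic analysis of Algorithm 1

In this section, we first determine which points can be limits of the iterates. We then locate the iterates when the curvatures of the objectives are ordered. Finally, we compute the motion along $\mathcal P$ without any such ordering.

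### 4.1 Convergence of the iterates

The next theorem shows that a Pareto point can be the limit only if the corresponding weighted sum is flat enough for the reset stepsizes.

**Theorem 5** *Suppose that A1–A2 hold, and let $\{x^k\}$ be an infinite sequence generated by Algorithm 1.*

*(a) If $\sum_k\|\Delta^k\|^2<\infty$, then $\{x^k\}$ converges to a point of $\mathcal P$.*

*(b) If $x^k\to z(\lambda)$ and $F_\lambda$ is $\mu'$-strongly convex, then $\limsup_i\hat b_{k_i}\ge\eta\mu'/2$.*

*In particular, if $b_{\max}<\eta\mu/2$, then $\{x^k\}$ does not converge and $\sum_k\|\Delta^k\|^2=\infty$.*

*Proof* (a) By (6) and (7), $F_j(x^{k+1})\le F_j(x^k)+\frac L2\|\Delta^k\|^2$. Since $F_j$ is bounded below, $\{F_j(x^k)\}$ converges for every $j$. Let $\lambda$ be an accumulation point of $\{\lambda^{k_i}\}$. By Remark 1(b), a subsequence of $\{x^{k_i}\}$ converges to $z(\lambda)$. Hence the whole sequence $\{F_\lambda(x^k)\}$ converges to $\varphi(\lambda)$, and (3) gives $x^k\to z(\lambda)$.

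(b) We have $\|d^k\|\le\|\nabla F_\lambda(x^k)\|\to0$, so $\lambda^k\to\lambda$ by (2) and (5). Thus, for large $k$, we have $r_j^k=0$ whenever $\lambda_j>0$. The numbers $E_k:=F_\lambda(x^k)-\varphi(\lambda)$ are positive and tend to zero. By (6), for large $k$,

$$E_{k+1}-E_k\ge s_k\Big(\frac{s_k\mu'}2-1\Big)\|d^k\|^2 .$$

Suppose that $\limsup_i\hat b_{k_i}<b'<b''<\eta\mu'/2$ for some $b'$ and $b''$. Then there is $c>0$ such that, for large $k$,

$$E_{k+1}\ge E_k+c\|d^k\|^2\quad\text{whenever } b_{k+1}\le b''. \tag{10}$$

Take $i$ large. Since $E_k$ is positive and tends to zero, (10) shows that there is a first index $K\ge k_i$ with $b_{K+1}>b''$. We have $b_{k_i+1}<b'$, and iteration $k$ increases $b_k^2$ by at most $\|d^k\|^2$. Hence

$$E_K\ge c\sum_{k=k_i}^{K-1}\|d^k\|^2\ge c\big((b'')^2-(b')^2-\|d^K\|^2\big).$$

Letting $i\to\infty$ contradicts $E_k\to0$ and $d^k\to0$.

The last assertion follows from (a) and (b), because any limit of $\{x^k\}$ belongs to $\mathcal P$ by Remark 1(b). □

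**Remark 2** If $b_{\min}>\eta L/2$, then (6) gives $F_j(x^{k+1})\le F_j(x^k)-(b_{\min}/\eta-L/2)\|\Delta^k\|^2$. In this case the iterates converge by Theorem 5(a). Thus the constant $1/2$ in the condition $b_{\max}<\eta\mu/2$ cannot be increased.

### 4.2 Ordered curvatures

From now on, $m\ge2$. In this subsection we add the following assumption.

**A3.** There is $\sigma>0$ such that $F_j-F_1$ is $\sigma$-strongly convex for every $j\ge2$.

Assumption A3 can result merely from a choice of units. Multiplying $F_2,\dots,F_m$ by a constant larger than $\kappa$ enforces it, and changes neither $\mathcal P$ nor the validity of A2.

Under A3, identity (6) shows that each cycle covered by Lemma 4 increases every difference $F_j-F_1$ by an amount between $\sigma\theta\eta^2/2$ and $L\Theta\eta^2/2$. A global result must also handle the boundary of $\mathcal P$, where the first-order terms $r_j^k$ appear and can undo this progress. We control them by a Lyapunov function whose weights lie slightly inside $\Lambda$.

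**Theorem 6** *Suppose that A1–A3 hold, and let $\{x^k\}$ be an infinite sequence generated by Algorithm 1. Then either $\{x^k\}$ converges, or*

$$\|x^k-z(e_1)\|\le C_*\eta\quad\text{for all large } k,\qquad\text{where } C_*:=\frac{8m\kappa^{5/2}GL}{\gamma\sigma}. \tag{11}$$

*If $b_{\max}<\eta\mu/2$, then (11) holds.*

*Proof* By Theorem 5, it suffices to prove (11) when $\sum_k\|\Delta^k\|^2=\infty$. We consider only indices in settled cycles. Define

$$t:=\frac{\kappa L\eta}\gamma,\qquad\vartheta:=\frac{mtL}\sigma,\qquad Q:=\frac{G\vartheta}{\mu\eta}=\frac{m\kappa^2GL}{\gamma\sigma}.$$

Thus $C_*=8\sqrt\kappa\,Q$. We have $\sigma\le L$, and (4) with $c=(e_1-e_2)/2$ gives $\gamma\le G$. Hence $\vartheta\ge mt$ and $Q\ge\kappa$.

If $mt>1$, then $Q\eta>G/\mu$. By (2), all of $\mathcal P$ lies within $G/\mu$ of $z(e_1)$, so (11) follows from (8). We may therefore assume that $mt\le1$. The weight

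$$w:=(1-(m-1)t,\ t,\dots,t)\in\Lambda$$

then has all its entries at least $t$. Define

$$U(x):=\min_{\nu\in\Lambda}\{F_\nu(x)-\varphi(\nu)\},\qquad\Psi(x):=F_w(x)-\varphi(w)-U(x).$$

Both functions are nonnegative. (The function $U$ is the dual form of the merit function $u_0$ of [12].)

Let $\nu^k$ attain the minimum in $U(x^k)$. Taking $\lambda^k$ as a competitor and using (3) and (8), we get

$$\frac\mu2\|x^k-z(\nu^k)\|^2\le U(x^k)\le\frac{\|d^k\|^2}{2\mu}\le\frac\mu2\kappa^2\eta^2. \tag{12}$$

Fix $k$ and write $\nu=\nu^{k+1}$. By (8) and (12), both $z(\lambda^k)$ and $z(\nu)$ lie within $\kappa\eta$ of $x^{k+1}$. Hence (5) gives $\|\nu-\lambda^k\|_1\le2t$. If $r_j^k>0$, then $\lambda_j^k=0$, and so $\nu_j\le t\le w_j$. Consequently,

$$\sum_j(w_j-\nu_j)r_j^k\ge0. \tag{13}$$

Next, $U(x^{k+1})-U(x^k)\ge F_\nu(x^{k+1})-F_\nu(x^k)$, and the entries of $w-\nu$ sum to zero. Using (6), (13), and then A3 and (7), we obtain

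$$\begin{aligned}\Psi(x^{k+1})-\Psi(x^k)&\le\sum_j(w_j-\nu_j)(D_j^k-r_j^k)\le\sum_{j\ge2}(t-\nu_j)(D_j^k-D_1^k)\\&\le\frac12\big[(m-1)tL-\sigma(1-\nu_1)\big]\|\Delta^k\|^2 .\end{aligned}$$

There are two cases.

- If $1-\nu_1\ge\vartheta$, then $\Psi(x^{k+1})\le\Psi(x^k)-\frac{tL}2\|\Delta^k\|^2$.
- If $1-\nu_1<\vartheta$, then $\|\nu-e_1\|_1$ and $\|w-e_1\|_1$ are both at most $2\vartheta$. By (5) and (12), $\|x^{k+1}-z(w)\|\le(\kappa+4Q)\eta\le5Q\eta$. Hence (3) gives $\Psi(x^{k+1})\le\frac{25}2LQ^2\eta^2$.

Since $\Psi\ge0$ and $\sum_k\|\Delta^k\|^2=\infty$, the second case occurs for some $k$. Both cases preserve the bound $\Psi\le\frac{25}2LQ^2\eta^2$, so it holds from then on. By (3) and (12), for all large $k$,

$$\|x^k-z(w)\|^2\le\frac2\mu\big(\Psi(x^k)+U(x^k)\big)\le(25\kappa Q^2+\kappa^2)\eta^2\le26\kappa Q^2\eta^2 .$$

Finally, $\|z(w)-z(e_1)\|\le2Q\eta$ by (5). Since $\sqrt{26}+2<8$, this proves (11). □

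**Remark 3** Let $m=2$ and $D:=\|z(e_1)-z(e_2)\|>0$. For $p\in\mathcal P$, the two gradients have opposite directions, so

$$\|\nabla F_1(p)-\nabla F_2(p)\|=\|\nabla F_1(p)\|+\|\nabla F_2(p)\|\ge\mu D.$$

Hence we may take $\gamma=\mu D/2$. Pareto optimality gives $F_1(p)\le F_1(z(e_2))$, so $\|\nabla F_1(p)\|^2\le2L(F_1(p)-\varphi(e_1))\le L^2D^2$. The same holds for $F_2$, and thus $G\le LD$. Therefore

$$C_*\le32\kappa^{7/2}L/\sigma .$$

This bound does not depend on $D$, so the ball in (11) can be an arbitrarily small part of the Pareto set.

### 4.3 The drift equation

We now replace A3 by a smoothness assumption.

**A4.** Each $F_j$ is twice differentiable, with Lipschitz continuous Hessian.

Let $A(x)$ be the $(m-1)\times n$ matrix with rows $(\nabla F_j(x)-\nabla F_m(x))^\top$, $j<m$. For $p\in\mathcal P$, define

$$H_j(p):=\nabla^2F_j(p),\qquad H(p):=\sum_j\lambda_j(p)H_j(p),\qquad N(p):=\ker A(p).$$

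For a symmetric matrix $M$, let $g(p,M)\in\mathbb R^{m-1}$ have entries $\frac12\operatorname{tr}\big((H_j(p)-H_m(p))M\big)$. Omitting the argument $p$ on the right, we set

$$V(p,M):=H^{-1}A^\top(AH^{-1}A^\top)^{-1}g(p,M). \tag{14}$$

By A1 and (4), both inverses are uniformly bounded on $\mathcal P$. Since $AV=g$ and $\sum_j\lambda_j(p)\nabla F_j(p)=0$, we have

$$\langle\nabla F_j(p),V(p,M)\rangle=\tfrac12\operatorname{tr}\big((H_j(p)-H(p))M\big).$$

Thus $V$ improves the objectives whose curvature, measured by $M$, is below the weighted average, and it worsens those whose curvature is above it.

The next theorem identifies $V$ as the displacement caused by one cycle.

**Theorem 7** *Suppose that A1, A2 and A4 hold, and fix $\rho>0$ and $0<\beta_1\le\beta_2<\mu/2$. There are $\eta_0,C>0$, depending only on $F,\rho,\beta_1,\beta_2$, with the following property. Let $\{x^k\}$ be an infinite sequence generated by Algorithm 1 with*

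$$\eta\le\eta_0,\qquad\beta_1\eta\le b_{\min}\le b_{\max}\le\beta_2\eta. \tag{15}$$

*If the $i$-th cycle is settled and $\min_j\lambda_j(p_i)\ge\rho$, then $\eta^2/C\le\tau_i\le C\eta^2$, and*

$$\|p_{i+1}-p_i-\tau_iV(p_i,M_i)\|\le C\big(\eta^3+\|d^{k_i}\|\big) \tag{16}$$

*for some positive semidefinite matrix $M_i$ of unit trace with range in $N(p_i)$.*

*Proof* All implied constants depend only on $F,\rho,\beta_1,\beta_2$. Write $p=p_i$, $p'=p_{i+1}$ and $\omega=\|d^{k_i}\|$. By (15), $\Theta$ is bounded above and $\theta$ is bounded away from zero. Hence Lemma 4 applies when $\eta_0$ is small. It gives the bounds on $\tau_i$. Together with (8), it also shows that $p'$ and all $x^k$ with $k_i\le k\le k_{i+1}$ lie within $\mathcal O(\eta)$ of $p$.

Let $k$ belong to the cycle. Since $\lambda^k$ is positive, all $r_j^k$ vanish, and so $A(x^k)\Delta^k=0$. Hence $\|A(p)\Delta^k\|=\mathcal O(\eta\|\Delta^k\|)$. By (4), for small $\eta_0$, the unit vector $\Delta^k/\|\Delta^k\|$ lies within $\mathcal O(\eta)$ of a unit vector $v^k\in N(p)$. By A4,

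$$D_j^k=\tfrac12\|\Delta^k\|^2\big(\langle H_j(p)v^k,v^k\rangle+\mathcal O(\eta)\big).$$

Define

$$M_i:=\frac1{\tau_i}\sum_{k=k_i}^{k_{i+1}-1}\|\Delta^k\|^2\,v^k(v^k)^\top,\qquad\pi(x):=\big(F_j(x)-F_m(x)\big)_{j<m}.$$

Summing (6) over the cycle gives $\pi(x^{k_{i+1}})-\pi(x^{k_i})=\tau_ig(p,M_i)+\mathcal O(\eta^3)$. By Remark 1(b), it follows that

$$\pi(p')-\pi(p)=\tau_ig(p,M_i)+\mathcal O(\eta^3+\omega). \tag{17}$$

Let $h:=p'-p$ and $\ell:=(\lambda_j(p')-\lambda_j(p))_{j<m}$. By (5), $\|\ell\|=\mathcal O(\|h\|)$. We expand around $p$ both (17) and the identity

$$0=\nabla F_{\lambda(p')}(p')=\nabla F_{\lambda(p)}(p')+A(p')^\top\ell.$$

This yields

$$A(p)h=\tau_ig(p,M_i)+\mathcal O(\eta^3+\omega+\|h\|^2),\qquad H(p)h+A(p)^\top\ell=\mathcal O(\|h\|^2).$$

Eliminating $\ell$, we get

$$h=\tau_iV(p,M_i)+\mathcal O(\eta^3+\omega+\|h\|^2).$$

Since $\|h\|^2=\mathcal O(\eta\|h\|)$, this first gives $\|h\|=\mathcal O(\eta^2+\omega)$ for small $\eta_0$. Then $\|h\|^2=\mathcal O(\eta^3+\omega)$, and (16) follows. □

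When $n=m$, the space $N(p)$ is a line, so $M_i$ must be the orthogonal projector onto $N(p_i)$. In this case we write $V(p)$ for the vector (14) with $M$ equal to the projector onto $N(p)$. The field $V$ depends only on the problem.

**Corollary 8** In the setting of Theorem 7, let $n=m$, and fix $\alpha\in(0,1)$ and $T>0$. There are $\eta_1\in(0,\eta_0]$ and $C_1>0$, depending only on $F,\rho,\beta_1,\beta_2,\alpha,T$, such that the following holds for $\eta\le\eta_1$. Assume that the $i$-th cycle is settled and that $p:[0,T]\to\mathcal P$ satisfies

$$\dot p(t)=V(p(t)),\qquad p(0)=p_i,\qquad\min_j\lambda_j(p(t))\ge2\rho .$$

For $l\ge i$, let $t_l:=\tau_i+\dots+\tau_{l-1}$. Then $\|p_l-p(t_l)\|\le C_1\eta$ and $\eta^2/C\le\tau_l\le C\eta^2$ whenever $t_l\le T$.

*Proof* By A4, (4) and (5), the field $V$ is Lipschitz on $\mathcal P$, say with constant $K$. Let $\epsilon_l:=\|p_l-p(t_l)\|$. Suppose that $\min_j\lambda_j(p_l)\ge\rho$ and $t_{l+1}\le T$. Then

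$$p(t_{l+1})=p(t_l)+\tau_lV(p(t_l))+\mathcal O(\tau_l^2),\qquad\|d^{k_l}\|\le\alpha^{l-i}\beta_2\eta .$$

Theorem 7 therefore gives

$$\epsilon_{l+1}\le(1+K\tau_l)\epsilon_l+C'\eta\,(\tau_l+\alpha^{l-i}),$$

where $C'$ depends only on $F,\rho,\beta_1,\beta_2$. By the discrete Gronwall inequality, $\epsilon_{l+1}\le C_1\eta$ with

$$C_1:=C'e^{KT}\big(T+(1-\alpha)^{-1}\big).$$

For small $\eta_1$, this bound and (5) imply $\min_j\lambda_j(p_{l+1})\ge\rho$. The result follows by induction on $l$. □

## 5 Examples

The results of Section 4 concern infinite sequences. We first give a condition that rules out termination, and then apply it to two families of problems. Throughout this section, $x=(u,y)\in\mathbb R^{n-1}\times\mathbb R$.

**Lemma 9** Suppose that A1 holds and that $\partial_yF_j(u,0)=0$ for all $u$ and $j$. Assume that

$$b_{\max}<\eta\mu/2,\qquad\eta(L-\mu)<b_{\min}/5 .$$

If $y^0\ne0$ and $\|d^0\|\le b_{\min}$, then Algorithm 1 does not stop.

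*Proof* Let $B:=\eta L$. We show by induction on $k$ that

$$b_{k+1}\le B-b_{\min}/5<\eta\mu. \tag{18}$$

Let $k$ belong to the $i$-th cycle. Since $\|d^{k_i}\|\le b_{\min}$, we have $\|d^l\|\le b_{l+1}$ throughout the cycle. For $k_i\le l<k$, the induction hypothesis gives $s_l\mu>1$. Hence Lemma 2(a) yields

$$\|d^{l+1}\|\le(B/b_{l+1}-1)\|d^l\|\le B-b_{l+1}. \tag{19}$$

If $b_{k+1}\le3B/4$, then (18) holds because $b_{\min}<B/2$. Otherwise, let $l\le k$ be the first index of the cycle with $b_{l+1}>3B/4$. We have $l>k_i$, since $b_{k_i+1}\le\sqrt2\,b_{\max}<3B/4$. By (19),

$$b_{l+1}^2\le b_l^2+(B-b_l)^2=B^2-2b_l(B-b_l)\le B^2-Bb_{\min}/2 .$$

Thus $a:=B-b_{l+1}$ satisfies $b_{\min}/4\le a<B/4$. If $k>l$, then (19) shows that $\|d^{l+1}\|\le a$ and that each subsequent norm, up to $\|d^k\|$, is at most one third of the previous one. So in all cases $b_{k+1}^2\le b_{l+1}^2+9a^2/8$, and

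$$b_{k+1}\le b_{l+1}+\frac{9a^2}{16b_{l+1}}\le B-\frac{13}{16}a\le B-\frac{13}{64}b_{\min}.$$

This proves (18).

The assumption on $\partial_yF_j$ and A1 imply that $\partial_yF_{\lambda^k}(x^k)=q_ky^k$ for some $q_k\in[\mu,L]$. Hence $y^{k+1}=(1-s_kq_k)y^k$, and $s_kq_k>1$ by (18). Therefore $y^k\ne0$, and so $d^k\ne0$, for every $k$. □

### 5.1 Quadratic problems

Let $m=n=1$ and $F(y)=\mu y^2/2$, with $b_{\max}<\eta\mu/2$ and $0<\mu|y^0|\le b_{\min}$. By Lemma 9 and Theorem 5, the run is infinite and $\limsup_k\|d^k\|>0$. Thus the limit inferior in [8, Corollary 10] cannot be replaced by a limit.

Next, let $n\ge2$ and

$$F_j(x)=\frac{L_j}2\|x-a_j\|^2,\qquad j=1,2,$$

where $a_1\ne a_2$ lie in the hyperplane $y=0$. The Pareto set is the segment $[a_1,a_2]$. Assume that $b_{\max}<\eta L_1/2$ and $0<L_2-L_1<b_{\min}/(5\eta)$. By Lemma 9 and Theorem 6, every run with $y^0\ne0$ and $\|d^0\|\le b_{\min}$ is infinite and ends within $C_*\eta$ of $a_1$. By Remark 3, this radius is bounded independently of the length of the segment. The conclusion includes runs that start arbitrarily close to $a_2$.

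### 5.2 Prescribed motion along the Pareto set

Let $n=m$, and let $S\subset\mathbb R^{m-1}$ be a nondegenerate simplex with vertices $a_1,\dots,a_m$. Given a smooth, compactly supported vector field $W$ on $\mathbb R^{m-1}$ and a number $\xi>0$, consider

$$F_j^\xi(u,y):=\frac12\|u-a_j\|^2+\frac12y^2-2\xi\,\langle a_j,W(u)\rangle\,(1-\cos y). \tag{20}$$

This is a small perturbation of a location problem. The perturbation leaves the Pareto set and the Pareto front unchanged, but it prescribes the drift.

**Lemma 10** For small $\xi$, problem (20) satisfies A1, A2 and A4, with $\mu=1-\mathcal O(\xi)$ and $L=1+\mathcal O(\xi)$. Its Pareto set is $S\times\{0\}$, the weight $\lambda(u,0)$ consists of the barycentric coordinates of $u$, and

$$V(u,0)=(\xi W(u),0).$$

*Proof* The second and third derivatives of the last term in (20) are uniformly $\mathcal O(\xi)$, which gives A1 and A4. We have $\nabla F_j^\xi(u,0)=(u-a_j,0)$. Hence $z(\lambda)=(\sum_j\lambda_ja_j,0)$, assumption A2 holds, and $N(u,0)$ is the $y$-axis. Moreover,

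$$H_j(u,0)=\operatorname{diag}\big(I,\ 1-2\xi\langle a_j,W(u)\rangle\big).$$

By (14), the last coordinate of $V$ is zero. The equation $AV=g$ reads

$$\langle a_m-a_j,V_u\rangle=\xi\langle a_m-a_j,W(u)\rangle,\qquad j<m,$$

where $V_u$ consists of the first $m-1$ coordinates of $V$. Its unique solution is $V_u=\xi W(u)$. □

Choosing a field with an attracting periodic orbit gives our final result. It places no restriction on the parameters of Algorithm 1.

**Theorem 11** *Fix any parameters $\eta>0$, $\alpha\in(0,1)$ and $b_{\max}\ge b_0\ge b_{\min}>0$. Let $m\ge3$, let $\Gamma$ be a smooth embedded closed curve in the interior of $S$, and let $\delta>0$. Then there are $R>0$, a $C^\infty$ problem on $\mathbb R^m$, and a nonempty open set of starting points with the following properties:*

*(a) A1–A2 hold with $\kappa\le1+\delta$, and $\mathcal P=R(S\times\{0\})$;*

*(b) from each of these starting points, and for every admissible choice of the values $\hat b_k$, Algorithm 1 does not stop, and the set of accumulation points of $\{x^{k_i}\}$ lies within Hausdorff distance $\delta R$ of $R(\Gamma\times\{0\})$.*

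*Proof* We first construct $W$. Choose $\zeta\in(0,\delta/2]$ so small that the tube $\mathcal T:=\{u:\operatorname{dist}(u,\Gamma)\le\zeta\}$ lies in the interior of $S$, the nearest-point map $\Pi$ onto $\Gamma$ is smooth near $\mathcal T$, and the curvature of $\Gamma$ is at most $1/(2\zeta)$. Let $\mathbf t$ be a unit tangent field of $\Gamma$. Take $W$ smooth and compactly supported, with

$$W(u)=\mathbf t(\Pi u)-(u-\Pi u)\quad\text{on }\mathcal T.$$

Consider a solution of $\dot u=\xi W(u)$ that starts in $\mathcal T$. Its distance to $\Gamma$ decays like $e^{-\xi t}$, so it stays in $\mathcal T$. Differentiating $\langle u-\Pi u,\mathbf t(\Pi u)\rangle=0$ shows that $\Pi u$ moves along $\Gamma$ with speed

$$\frac{\xi}{1-\langle u-\Pi u,\mathbf k\rangle}\ge\frac\xi2,$$

where $\mathbf k$ is the curvature vector at $\Pi u$.

Next, we fix the scales. Choose $c>0$ such that $\beta_2:=b_{\max}/(c\eta)\le1/4$, and put $\beta_1:=b_{\min}/(c\eta)$. Fix $\xi$ so small that Lemma 10 applies and the constants of $F^\xi$ satisfy

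$$\mu\ge3/4,\qquad\kappa\le1+\delta,\qquad L-\mu<\beta_1/5 .$$

The problem in the statement is $x\mapsto cR^2F^\xi(x/R)$, which satisfies (a). Dividing its iterates by $R$ gives a run of Algorithm 1 on $F^\xi$, in which $\eta$ is replaced by $\eta':=\eta/R$ and each value of $b$ is replaced by $b/(cR)$. In that run, the bounds on the reset values are $\beta_1\eta'$ and $\beta_2\eta'$. It therefore suffices to prove (b), with $R=1$, for $F^\xi$ with these bounds and $\eta'$ small.

Take the starting points with $y^0\ne0$ in a small open ball centered on $\Gamma\times\{0\}$. If the ball is small enough, then $\|d^0\|\le\beta_1\eta'$ and $p_0\in\mathcal T\times\{0\}$. By Lemma 9, the run is infinite. All its cycles are settled. In what follows, we identify $\mathcal P$ with $S$.

Choose $T$ such that, for every solution starting in $\mathcal T$, the point $\Pi u(t)$ covers $\Gamma$ during $[0,T]$ and $\operatorname{dist}(u(t),\Gamma)\le\zeta/2$ for $t\ge T$. Choose $\rho>0$ such that all barycentric coordinates are at least $2\rho$ on $\mathcal T$. Apply Corollary 8 with horizon $T+1$. For $\eta'$ small, the tracking error is at most $\zeta/2$, the increments $\tau_l$ are at most $1$, and the solution moves by at most $\zeta/2$ between consecutive times $t_l$.

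Consequently, whenever $p_i\in\mathcal T$, there is $i'>i$ with $t_{i'}\in[T,T+1]$ such that:

- $p_{i'}\in\mathcal T$;
- each of $p_i,\dots,p_{i'}$ lies within $2\zeta$ of $\Gamma$;
- every point of $\Gamma$ lies within $2\zeta$ of one of $p_i,\dots,p_{i'}$.

We apply this statement repeatedly, starting from $i=0$. Since $\mathcal P$ is compact, $2\zeta\le\delta$ and $x^{k_i}-p_i\to0$, assertion (b) follows. □

**Remark 4** If $\delta<\operatorname{diam}(\Gamma)/2$, the points returned by the method have no limit as the tolerance tends to zero, although their distance to $\mathcal P$ tends to zero. If $\Gamma$ is chosen $\delta$-dense in $S$, the accumulation points of a single run form a $2\delta R$-dense subset of the whole Pareto set.

## 6 Conclusion

On regular strongly convex problems, sufficiently large resets prevent the flexible AMG method from converging, and differences of curvature then move its iterates along the Pareto set. Under ordered curvatures, all infinite runs end near the minimizer of the least curved objective. Without such an ordering, the returned points can follow a prescribed closed curve forever. These findings are compatible with the complexity bounds of [8], which control only $\|d^k\|$. They show that tightening the tolerance can change the trade-off that the method returns. In the regime of Theorem 7, a displacement of order one takes at least a number of resets of order $\eta^{-2}$, so the effect can be small at moderate tolerances.

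Three questions remain open. Outside the setting of Lemma 9, we have not proved that termination at an exact Pareto point is exceptional. When $b_{\max}\ge\eta\mu/2$ and $b_{\min}\le\eta L/2$, we do not decide in general which alternative of Theorem 6 occurs. For $n>m$, Theorem 7 constrains the matrices $M_i$ but does not identify them.
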